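\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}
\newcommand{\R}{{\mathbf R}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\Pol}{{\mathcal P}}
\newcommand{\E}{{\mathbb E}}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Lifetime of the newborn shape of a single-input reachable set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take a controllable time-invariant linear system in $\R^n$ with one bounded input and spectral radius at most one. We prove that at times $T\le cn$ the shape of its reachable set is within $C(T/n)^2$ of the small-time limit shape in the Banach--Mazur metric, where $c$ and $C$ are absolute constants. Examples show that the order $T^2/n^2$ is attained as $T\to0$ for every $n\ge2$, and that, as $n\to\infty$, the worst-case distance tends to zero if and only if $T=o(n)$.
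\end{abstract}

\begin{keywords}
Linear control system, reachable sets, Banach--Mazur distance.
\end{keywords}

\begin{AMS}
93B03, 52A21, 41A50
\end{AMS}

\section{Problem statement}
Let a linear system be driven by one bounded input:
\begin{equation}\label{syst}
\dot x=Ax+bu,\quad x\in\R^n,\quad |u|\le1.
\end{equation}
The pair $(A,b)$ is constant and controllable, $r$ is the spectral radius of $A$, and $\D(T)$ consists of the states to which the origin can be steered in time $T$. Goncharova and Ovseevich \cite{GO} proved, for any number of inputs, that the shape of $\D(T)$, that is, its class modulo invertible linear maps, converges as $T\to0$. Their error is $O(T)$, with a constant depending on the system. We ask how long the limit shape remains a good description of $\D(T)$. For a chain of integrators it does so forever, since $\D(T)$ is the image of $\D(1)$ under a diagonal matrix. In general one might expect it to be useful only for $T\ll1/r$, before the spectrum of $A$ makes itself felt.

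We show that the true time scale is $n/r$. The error is at most $C(rT/n)^2$ for $rT\le cn$, and three lower bounds limit any further improvement. In particular, a bank of many oscillators with a common input keeps the shape of a chain of integrators over many periods.

Earlier work keeps the dimension fixed. Integral constraints are treated in \cite{GO2} for linear systems and in \cite{GuO} for nonlinear ones. The geometry of integrator reachable sets is described in \cite{HH}. Two-term small-time expansions for single-input Gramians, uniform on compact sets of controllable pairs, are obtained in \cite{TZ}. We know of no previous estimate of the convergence of shapes that is uniform in $n$.

\section{Shapes of reachable sets}
For normed spaces of equal finite dimension put
$$\rho(E,E')=\log\inf\|g\|\,\|g^{-1}\|,$$
where $g$ runs over the isomorphisms $E\to E'$. The support function of a symmetric convex body is a norm, and the distance between shapes used in \cite{GO} equals the distance $\rho$ between these norms.

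The support function of $\D(T)$ is $\int_0^T|\xi^{\top}e^{At}b|\,dt$. By controllability, $\Sh\D(T)$ is therefore represented by the space $E(T)\subset L^1(0,T)$ of real solutions of
\begin{equation}\label{ode}
\prod_{j=1}^n\Big(\frac d{dt}-\lambda_j\Big)f=0,
\end{equation}
where $\lambda_j$ are the eigenvalues of $A$. The limit shape $\Sh_0$ is that of the integrator chain. It is represented by the space $\Pol\subset L^1(-1,1)$ of polynomials of degree less than $n$. The map $p\mapsto p(\cos\theta)\sin\theta$ is an isometry of $\Pol$ onto
$$X={\rm span}\{e_1,\dots,e_n\}\subset L^1(0,\pi),\qquad e_k=\sin k\theta .$$
We shall use the Marcinkiewicz inequality for sine polynomials $q$ of degree at most $N$. It follows from Bernstein's inequality in $L^1$ \cite{Zyg}:
\begin{equation}\label{MZ}
\frac\pi N\sum_{k=1}^{N-1}\Big|q\Big(\frac{k\pi}N\Big)\Big|\le\|q\|+\frac\pi N\|q'\|\le(1+\pi)\|q\|.
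\end{equation}

Unmarked norms of functions are $L^1$ norms. Zeros are counted with multiplicity. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\section{Main results: Autonomous case}

\begin{theorem}\label{upper}
There are absolute constants $c,C>0$ such that every controllable system {\rm(\ref{syst})} satisfies
$$\rho(\Sh\D(T),\Sh_0)\le C\Big(\frac{rT}n\Big)^2\quad\text{whenever } rT\le cn.$$
\end{theorem}

\noindent Thus a linear image of the integrator reachable set approximates $\D(T)$ from inside, and its dilate by $1+C(rT/n)^2$ approximates $\D(T)$ from outside. No quantitative controllability assumption is needed.

Let $\Delta_n(T)$ be the supremum of $\rho(\Sh\D(T),\Sh_0)$ over controllable systems (\ref{syst}) with $r\le1$. Rescaling $A$ shows that $\Delta_n$ is nondecreasing in $T$.

\begin{theorem}\label{lower}
The following lower bounds hold.
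\begin{itemize}
\item[\rm(a)] For every $n\ge2$, $\ \liminf_{T\to0}\Delta_n(T)/T^2\ge c/n^2$, with an absolute $c>0$.
\item[\rm(b)] For every $\gamma>0$, $\ \liminf_{n\to\infty}\Delta_n(\gamma n)>0$.
\item[\rm(c)] For every $\gamma>\pi$ and all large $n$, $\ \Delta_n(\gamma n)\ge\frac12\log n-2\log\log n$.
\end{itemize}
\end{theorem}

\begin{corollary}
Let $T=T(n)$ and $n\to\infty$. Then $\Delta_n(T)\to0$ if and only if $T=o(n)$.
\end{corollary}

The corollary follows from Theorem~\ref{upper}, part (b), and monotonicity. In (a) the limit is taken at fixed $n$, and in (b) at fixed $T/n$. We do not prove the inequality $\Delta_n(T)\ge c(T/n)^2$ simultaneously for all $n$ and $T\le cn$.

Theorem~\ref{upper} fails for two inputs. The system $\dot x_1=x_2+\delta u_1$, $\dot x_2=u_2$, $|u_i|\le1$, with $\delta>0$, has $r=0$. Its shape is represented by the norm $|\xi_1|+\int_0^1|(T/\delta)\xi_1s+\xi_2|\,ds$. The limit is a parallelogram, while at $T=\delta$ the shape is a fixed non-polygonal one, however small $\delta$ is.

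\subsection{The upper bound}
Theorem~\ref{upper} rests on two lemmas. The first turns a count of complex zeros into a dimension-free estimate of distance.

\begin{lemma}\label{dist}
Let $E\subset L^1(-1,1)$ be an $n$-dimensional space of real functions that extend holomorphically to the disc $|z|<R$. Suppose that each nonzero $f$ in the complex span of $E$ has at most $n-1$ zeros in the disc, and each primitive of $f$ has at most $n$. If $R$ exceeds an absolute constant, then $\rho(E,\Pol)\le CR^{-2}$.
\end{lemma}

\begin{lemma}\label{zeros}
If $|\lambda_j|\le r$ for all $j$, where $r>0$, then a nonzero complex solution of {\rm(\ref{ode})} has at most $n-1$ zeros in any disc of radius $cn/r$.
\end{lemma}

To deduce the theorem, put $t=T(1+z)/2$. Primitives of solutions of (\ref{ode}) solve an equation of order $n+1$ with the additional root $0$. So Lemma~\ref{zeros} gives both hypotheses of Lemma~\ref{dist} with $R=2cn/(rT)$. If $r=0$, then $E(T)$ consists of polynomials and there is nothing to prove.

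Lemma~\ref{zeros} is not new. By the Harish-Chandra--Itzykson--Zuber formula it is equivalent to the nonvanishing assertion of Novak \cite[Theorem~1.2]{Nov}. We include a direct proof for completeness. The two mutually inverse functions used there are familiar from the large-$n$ theory of that integral \cite{ZZ}. The link between zeros of solutions and univalence of their quotients, used for Lemma~\ref{dist}, is classical in order two \cite{Neh}.

\medskip
{\em Proof of Lemma~\ref{dist}.} We may assume $n\ge2$. We change the variable so that $E$ contains the derivative of the Chebyshev polynomial ${\sf T}_n$, and then interpolate at the zeros of this derivative.

{\em Step 1: the new variable.} The primitives of elements of $E$ that vanish at $z=2$ form an $n$-dimensional Haar space on $[-1,1]$. Take the error of the best uniform approximation of the constant $1$ from this space. By the alternation theorem, a multiple $\tau$ of it satisfies $|\tau|\le1$ on $[-1,1]$ and $\tau(x_j)=(-1)^{n-j}$ at points $x_0<\dots<x_n$ of this interval. Also $\tau'\in E$.

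Each value in $(-1,1)$ is taken by $\tau$ in each of the $n$ intervals $(x_{j-1},x_j)$, and hence nowhere else in the disc. Since $\tau$ is an open map, it omits $[-1,1]$ on the slit disc $\Omega=\{|z|<R\}\setminus[-1,1]$. In particular $\tau>1$ on $(1,R)$. Write $\tau=(V+V^{-1})/2$ with $V$ holomorphic and $|V|>1$ in $\Omega$. Along a contour around the slit $\tau$ winds $n$ times, and so does $V$, because $\re(1+V^{-2})>0$. Hence $W=V^{1/n}$ has a single-valued branch, positive on $(1,R)$. Put
$$\psi=(W+W^{-1})/2,\qquad\text{so that}\quad \tau={\sf T}_n(\psi).$$
We have $\psi(\bar z)=\overline{\psi(z)}$. At the slit $|W|\to1$, so $\im\psi\to0$. By reflection, $\psi$ is holomorphic in the whole disc. It maps $[-1,1]$ into itself and $\Omega$ into the complement of $[-1,1]$, and it winds once around $[-1,1]$ along the contour. So it is a diffeomorphism of $[-1,1]$, with $\psi(\pm1)=\pm1$.

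{\em Step 2: univalence.} The image of a local branch $S$ of $\log W$ contains no closed vertical segment of length $2\pi$. Otherwise $\tau=\cosh nS$ would take some value at $n+1$ points. Bloch's theorem thus gives $|W'/W|\le C/{\rm dist}(z,\partial\Omega)$.

Put $z=(w+w^{-1})/2$ with $1<|w|\le R$. The last bound shows that the oscillation of $\log|W/w|$ on $|w|=R$ is at most $C$. Since $\log(W/w)$ is single-valued, the mean of $\log|W/w|$ over a circle $|w|={\rm const}$ does not depend on the circle. Letting $|w|\to1$, we see that this mean is zero. Hence $|W|\le CR$ on the ellipse $|w|=R$, and $|\psi|\le CR$ inside it.

By Cauchy's estimate, $|\psi''|\le C/R$ for $|z|\le R/4$. As $\psi'=1$ somewhere on $[-1,1]$, we get $|\psi'-1|\le1/2$ for $|z|\le cR$. So $\psi$ is univalent there, and its image contains a disc $|x|<R_1$ with $R_1\ge R/C$.

The substitution $x=\psi(z)$, $f\,dz=\tilde f\,dx$, preserves the $L^1$ norm and the multiplicities of zeros. We may therefore assume that $E$ contains $U={\sf T}_n'/n$, and that nonzero elements of its complex span have at most $n-1$ zeros in $|x|<R_1$.

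{\em Step 3: interpolation.} The zeros of $U$ are $y_k=\cos(k\pi/n)$, $1\le k<n$, and
$$|U'(y_k)|=n/\sin^2(k\pi/n),\qquad\|U\|=2.$$
By the bound on zeros, interpolation from $E$ at $n$ points is always possible. Choose $f_k\in E$ with $f_k(y_j)=\delta_{jk}U'(y_k)$. Then
$$f_k/U=(x-y_k)^{-1}+h_k$$
with $h_k$ holomorphic. Subtracting a multiple of $U$, we arrange that $h_k(y_k)=0$. For complex $\lambda$,
$$f_k-\lambda U=\frac U{x-y_k}\,\big(1+(x-y_k)(h_k-\lambda)\big).$$
The first factor has $n-2$ zeros, so the second has at most one. Thus $f_k/U$ is univalent. By the area theorem, the $j$th Taylor coefficient of $h_k$ at $y_k$ has modulus at most $(R_1-1)^{-j-1}$. Hence $|h_k|\le CR^{-2}$ on $[-1,1]$.

Define an isomorphism $g:\Pol\to E$ by $U\mapsto U$ and $U/(x-y_k)\mapsto f_k$. Lagrange's formula gives
$$gp-p=U\sum_{k=1}^{n-1}\frac{p(y_k)}{U'(y_k)}\,h_k .$$
By (\ref{MZ}) with $N=n$, we obtain $\|gp-p\|\le CR^{-2}\|p\|$. \endproof

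\medskip
{\em Proof of Lemma~\ref{zeros}.} We take a large absolute constant $L$, then $\varepsilon>0$ small in terms of $L$, and prove the lemma with $c=\varepsilon^2$. The constants $C$ below do not depend on $L$. Suppose a solution $f\ne0$ has $n$ zeros in a disc of radius $\varepsilon^2n/r$. After an affine change of variable these zeros $z_j$ satisfy $|z_j|\le\varepsilon$, and the characteristic roots are $n\alpha_j$ with $|\alpha_j|\le\varepsilon$.

The Laplace transform $F(\xi)=\int_0^\infty e^{-n\xi z}f(z)\,dz$ is rational, vanishes at infinity, and has denominator $\prod(\xi-\alpha_j)$. For a contour around the $\alpha_j$, a point $\xi$ outside it, and any $z_*$,
\begin{align}
f(z)&=\frac n{2\pi i}\oint e^{n\xi'z}F(\xi')\,d\xi',\label{L1}\\
F(\xi)&=\int_0^{z_*}e^{-n\xi z}f(z)\,dz+\frac1{2\pi i}\oint\frac{e^{n(\xi'-\xi)z_*}F(\xi')}{\xi-\xi'}\,d\xi'.\label{L2}
\end{align}
The second formula follows by integrating the first.

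{\em Step 1: the phase.} Put $p_k=\frac1n\sum z_j^k$ and $q_k=\frac1n\sum\alpha_j^k$. In the Banach algebra of Laurent series $\sum c_ks^k$ with norm $\sum|c_k|(2L)^{|k|}$ consider the equations
$$v=\Big[\sum_{k\ge1}q_ks^k(1+w)^{-k-1}\Big]_{>0},\qquad
w=\Big[\sum_{k\ge1}p_ks^{-k}(1+v)^{-k-1}\Big]_{\le0}.$$
The brackets retain the indicated powers of $s$. On the ball of radius $1/2$ the right-hand sides have norms and Lipschitz constants $O(L\varepsilon)$. So there is a solution of norm $O(L\varepsilon)$. Set
$$Z=s(1+v),\quad \Xi=\frac{1+w}s,\quad
\omega_1=\frac1n\sum\frac{dZ}{Z-z_j},\quad \omega_2=\frac1n\sum\frac{d\Xi}{\Xi-\alpha_j}.$$
Expand $\omega_1,\omega_2$ in geometric series on the annulus $1/L\le|s|\le L$. The equation for $w$ shows that $\Xi\,dZ-\omega_1$ extends holomorphically to $|s|\le L$. The equation for $v$ shows that $Z\,d\Xi-\omega_2$ extends to $|s|\ge1/L$ with at most a simple pole at infinity. Its residue vanishes, since on the unit circle
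$$\oint Z\,d\Xi=-\oint\Xi\,dZ=-\oint\omega_1=-2\pi i=\oint\omega_2 .$$
Let $\Phi=\int_1^s\Xi\,dZ$ and $\Psi=Z\Xi-\Phi$, so that $d\Psi=Z\,d\Xi$. Then $e^{n\Phi}$ is $\prod(Z-z_j)$ times a nonvanishing holomorphic function on $|s|\le L$. Likewise $e^{n\Psi}$ is $\prod(\Xi-\alpha_j)$ times such a function on $1/L\le|s|\le\infty$. Hence $f(Z)e^{-n\Phi}$ is holomorphic on $|s|\le L$, and $F(\Xi)e^{n\Psi}$ is holomorphic on $1\le|s|\le\infty$. Let $M$ and $N$ be their maximal moduli on these sets. They are attained on $|s|=L$ and $|s|=1$, respectively.

{\em Step 2: two estimates.} For $s,\sigma$ in the annulus put
\begin{align*}
\Theta(s,\sigma)&=\re\big(Z(s)\Xi(\sigma)-\Phi(s)-\Psi(\sigma)\big)=\re\int_\sigma^s(\Xi(\sigma)-\Xi)\,dZ\\
&=\re(s/\sigma)-1-\log|s/\sigma|+O_L(\varepsilon)|s-\sigma|^2 .
\end{align*}
If $|\sigma|=L$ and $|\theta|\le\pi$, then $\Theta(e^{i\theta}\sigma,\sigma)\le-\theta^2/10$. Use the image of $|\sigma|=L$ under $\Xi$ as the contour in (\ref{L1}). On it $|d\Xi|\le2L^{-1}d\theta$, so
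$$M\le C\sqrt n\,N/L.$$

Now let $|\sigma|=1$. For $1/L\le t\le L$ we have $\Theta(t\sigma,\sigma)\ge\frac12(t-1-\log t)$. The function $e^{-n\Theta(\cdot,\sigma)}$ extends to $|s|\le L$ as the modulus of a holomorphic function. It is at most $e^{-n}$ on $|s|=1/L$, and hence inside this circle. Consequently $\int_0^Le^{-n\Theta(t\sigma,\sigma)}dt\le C/\sqrt n$.

Apply (\ref{L2}) with $\xi=\Xi(\sigma)$, $z_*=Z(L\sigma)$, the path $z=Z(t\sigma)$, and the same contour as before. Multiply by $e^{n\Psi(\sigma)}$. The first term is at most $CM/\sqrt n$. The second is at most $CN/L$, because $\Theta(L\sigma,\sigma')\le0\le\Theta(L\sigma,\sigma)$ for $|\sigma'|=L$. Thus $N\le CN/L$. For large $L$ this forces $N=0$ and $f=0$, a contradiction. \endproof

\subsection{A model system}
Parts (a) and (b) of Theorem~\ref{lower} use one example. Let $n\ge2$, let $A$ be diagonal with entries $1-2j/(n-1)$, $0\le j<n$, and let $b=(1,\dots,1)^\top$. Shift the time interval to $|t|\le T/2$. Then $E(T)$ consists of the forms of degree $n-1$ in $\sinh\frac t{n-1}$ and $\cosh\frac t{n-1}$. Make the hyperbolic version of Videnskii's substitution,
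$$x=\eta^{-1/2}\sinh\frac t{n-1},\qquad\eta=\sinh^2\frac T{2(n-1)}.$$
It turns $\sinh^j\cosh^{n-1-j}dt$ into a multiple of $x^j(1+\eta x^2)^{(n-2-j)/2}dx$ on $[-1,1]$.

Write $X=X'\oplus X''$, where $X'$ is spanned by the $e_k$ with $k\equiv n\pmod2$ and $X''$ by the others. Separating the two parities of $j$ and putting $x=\cos\theta$, we find that $E(T)$ is isometric to
$$Y=(1+\eta\cos^2\theta)^{-1/2}X'\oplus X''\subset L^1(0,\pi).$$
Below, $\E$ is the mean over $(0,\pi)$, $\langle f,h\rangle=2\E(fh)$, and $|f|_2^2=\langle f,f\rangle$. The $e_k$ with $k\ge1$ are orthonormal. The two summands of $Y$ are orthogonal, having opposite parities under $\theta\mapsto\pi-\theta$.

\subsection{Small times: proof of Theorem \ref{lower}(a)}
Fix $n$ and let $\kappa=\liminf_{\eta\to0}\rho(X,Y)/\eta$. Since $\eta\sim T^2/(4(n-1)^2)$, it suffices to show that $\kappa\ge c$. We may assume $\kappa<\infty$.

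{\em Step 1: linearization.} Along a sequence realizing $\kappa$, choose $g:X\to Y$ with $\|f\|\le\|gf\|\le e^{\rho(X,Y)}\|f\|$. Let $J:X\to Y$ multiply the component in $X'$ by $(1+\eta\cos^2\theta)^{-1/2}$. The operators $J^{-1}g$ approach the isometry group of $X$, a compact Lie group. Fix a complement $\mathfrak m$ of its Lie algebra in ${\rm End}\,X$. By the inverse function theorem we may compose $g$ with an isometry so that $g=J(I+L)$, with $L\in\mathfrak m$ and $L\to0$.

Pass to a subsequence on which $(\eta,L)/(\eta+\|L\|)$ tends to a limit $(s,L_0)$. Let $\Pi$ be the projection of $X$ onto $X'$ along $X''$. A nonzero $f\in X$ is nonzero almost everywhere, so differentiation of the norm gives
$$0\le\int_0^\pi\sgn f\cdot\Big(L_0f-\frac s2\cos^2\theta\;\Pi f\Big)\,d\theta\le s\kappa\|f\|.$$
If $s=0$, then all $e^{tL_0}$ are isometries, although $0\ne L_0\in\mathfrak m$. So $s>0$, and the operator $M=L_0/s-\frac12\cos^2\theta\;\Pi$ satisfies
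\begin{equation}\label{num}
\Big|\int_0^\pi\sgn f\cdot Mf\,d\theta\Big|\le\kappa\|f\|,\qquad f\in X.
\end{equation}
Put $m_k=Me_k$ for $0\le k\le n$. Then $m_0=0$ and
\begin{equation}\label{edge}
m_k\in X\ \text{ for }k<n,\qquad m_n\in X+\alpha e_{n+2},\qquad\alpha=-1/8 .
\end{equation}

{\em Step 2: nonlinear test functions.} Let $\varphi$ be a Schwartz function on $\R^{d-1}$. Then $\Phi(y)=|y_1|\varphi(y_2/y_1,\dots,y_d/y_1)$, extended by zero to $y_1=0$, is even, homogeneous of degree one, and smooth off the origin. Every such function has the form $\int_{S^{d-1}}|y\cdot\omega|\,\nu(\omega)\,d\omega$ with $\nu$ continuous \cite[\S3.5]{Sch}. Differentiating this formula and using (\ref{num}), we obtain
\begin{equation}\label{test}
\Big|\int_0^\pi\sum_{i=1}^d\partial_i\Phi(e_{k_1},\dots,e_{k_d})\,m_{k_i}\,d\theta\Big|\le C_\varphi\kappa
\end{equation}
for any indices $0\le k_i\le n$. The constant depends only on $\varphi$.

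Define
$$H^0=e^{3i\theta}\exp\big(1-(1-e^{2i\theta})^{-1/2}\big),\quad H^1=-i\,\frac{dH^0}{d\theta},\quad H^2=\frac{H^0}{1-e^{2i\theta}}.$$
Each of these functions $H$ is smooth and vanishes to infinite order at $0$ and $\pi$. It has the form $\sum_{p\ge3}H_pe^{ip\theta}$ with real coefficients, and $H_3$ equals $1$, $3$, $1$, respectively. Put
\begin{gather*}
\zeta_k=\im(e^{ik\theta}H),\qquad q=(m_2-2m_1\cos\theta)/\sin\theta,\\
d_k=m_{k+1}+m_{k-1}-2m_k\cos\theta-qe_k .
\end{gather*}
By (\ref{edge}), $q$ is a cosine polynomial of degree at most $n+1$. We claim that, with absolute implied constants,
\begin{equation}\label{rel}
\langle m_1,\im H\rangle=\tfrac12\langle q,\im H'\rangle+O(\kappa),\qquad
\langle d_k,\zeta_k\rangle=O(\kappa)\quad(1\le k<n).
\end{equation}

Define smooth functions $\varphi_1,\varphi_2$, vanishing outside $(-2,2)$, by $\varphi_1(2\cos\theta)=\im H$ and $\varphi_2(2\cos\theta)=\sin\theta\,\re H$. The first relation is (\ref{test}) for $\varphi_1$ and $(e_1,e_2)$. For the second, let $v=(v_-,v_0,v_+)$ and
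$$\varphi(\xi,v)=(v_++v_--\xi v_0)\Big(\frac{v_+-v_-}2\,\varphi_1(\xi)+v_0\varphi_2(\xi)\Big)\chi\big((4-\xi^2)|v|^2\big),$$
where $\chi\in C_c^\infty(\R)$ equals $1$ on $[-1,13]$. On the support of $\varphi$ we have $0\le4-\xi^2\le C|v|^{-2}$, and $\varphi_1,\varphi_2$ vanish to infinite order at $\pm2$. So $\varphi$ is a Schwartz function. Apply (\ref{test}) to $(e_1,e_2,e_{k-1},e_k,e_{k+1})$. Along this curve the three factors of $\varphi$ equal $0$, $\zeta_k$ and $1$. Only the derivative of the first contributes, and the integrand is $d_k\zeta_k$. This proves (\ref{rel}).

{\em Step 3: summation.} Note that $2e_k\zeta_k=\re(H-e^{2ik\theta}H)$, and that $\zeta_{n-1}$ is $H_3e_{n+2}$ plus higher harmonics. So (\ref{edge}) and (\ref{rel}) with $k=n-1$ give
\begin{equation}\label{qH}
\langle q,\re H\rangle=2\alpha H_3+O(\kappa)\qquad\text{for } H=H^0,H^1,H^2.
\end{equation}
Now take $H=H^0$. Since $\zeta_{k+1}+\zeta_{k-1}=2\zeta_k\cos\theta$, summation by parts yields
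$$\sum_{k=1}^{n-1}d_k\zeta_k=m_n\zeta_{n-1}-m_{n-1}\zeta_n-m_1\im H^0-\frac q2\re\big(nH^0-H^2+e^{2in\theta}H^2\big).$$
Apply $2\E$ to both sides. The left side becomes $O(n\kappa)$. By (\ref{edge}), (\ref{rel}) and (\ref{qH}), the four terms on the right contribute
$$\alpha,\qquad0,\qquad-3\alpha+O(\kappa),\qquad-(n-1)\alpha+O(n\kappa).$$
Hence $(n+1)/8\le Cn\kappa$, and $\kappa\ge c$. \endproof

\subsection{Times proportional to the dimension: proof of Theorem \ref{lower}(b)}
By monotonicity of $\Delta_n$ it suffices to prove that $\liminf_{n\to\infty}\rho(X,Y)>0$ for each fixed $\eta\in(0,8]$. Write $\eta=4a/(1-a)^2$ with $0<a\le1/2$. Then
$$Y=\mu X'\oplus X'',\qquad\mu=|1+ae^{2i\theta}|^{-1}.$$
The property of $X$ that $Y$ fails to share is
\begin{equation}\label{key}
|v_0v_1e_n-h|_2^2\ge\tfrac12\Var(v_0v_1)\qquad\text{for all }v_0,v_1,h\in X,
\end{equation}
where the variance refers to $\E$. Indeed, $v_0v_1=\sum_{j=0}^{2n}c_j\cos j\theta$ has variance $\frac12\sum_{j\ge1}c_j^2$, and the component of $v_0v_1e_n$ orthogonal to $X$ is $\frac12\sum_{j\ge1}c_je_{n+j}$.

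Suppose that along a sequence $n\to\infty$ there are isomorphisms $g:X\to Y$ with $\|g\|,\|g^{-1}\|\to1$. We first show that $g$ almost preserves distributions. The argument combines the determinant method of Lewis \cite{Lew} with the idea of the Plotkin--Rudin equimeasurability theorem \cite{Rud}.

{\em Step 1: square functions.} Let $e=(e_1,\dots,e_n)$, and let $y=(y_1,\dots,y_n)$ be an orthonormal basis of $Y$. Write $(ge_1,\dots,ge_n)=Gy$ with a matrix $G$. Using the Euclidean norm pointwise in $\theta$, put
$$\sigma_X=\sqrt{2/n}\,|e|,\qquad\sigma_Y=\sqrt{2/n}\,|y|,\qquad\sigma=\sqrt{2/n}\,|Gy|.$$
Clearly $\sigma_X\le\sqrt2$ and $\sigma_X\to1$ in $L^2$. The function $\sigma_Y$ is also uniformly bounded, because $|y(\theta)|$ is the $L^2$ norm of evaluation at $\theta$ on $Y$, and $\mu^{\pm1}$ are bounded.

Let $P_X,P_Y$ be the orthogonal projections. The Fourier coefficients of $\mu$ decay geometrically, so $\sum_{k\le n}|(I-P_X)(\mu e_k)|_2^2=O(1)$. Hence $(I-P_X)P_Y$ is bounded in the Hilbert--Schmidt norm. So is $P_X-P_Y$, since the ranks are equal. Now $|e(\theta)|$ and $|y(\theta)|$ are the $L^2$ norms of the kernels of $P_X$ and $P_Y$ in the second variable. It follows that $\sigma_Y\to1$ in $L^2$.

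Let $\Gamma=\sqrt{2/n}\sum\gamma_ke_k$ with independent standard Gaussian $\gamma_k$. Averaging the relation $\|g\Gamma\|=(1+o(1))\|\Gamma\|$ gives $\E\sigma\to1$. By Jensen's inequality,
$$|Gy|^{1/2}|y|^{3/2}\ge y^\top(G^\top G)^{1/4}y.$$
Therefore
$$|\det G|^{1/(2n)}\le\tfrac1n{\rm tr}\,(G^\top G)^{1/4}\le\E(\sigma^{1/2}\sigma_Y^{3/2})=\E\sigma^{1/2}+o(1)\le1+o(1).$$
The same argument for $g^{-1}$ gives $|\det G|^{-1/(2n)}\le1+o(1)$. So $\E\sigma^{1/2}\to1$. Then $\E(\sigma^{1/2}-1)^2\to0$, and $\sigma\to1$ in $L^1$.

{\em Step 2: distributions.} Let $N(t,s)$ be the expectation of $|t+s\gamma_1|$. For a sequence $f\in X$ bounded in $L^1$, average the relation $\|g(f+s\Gamma)\|=(1+o(1))\|f+s\Gamma\|$. By Step 1,
$$\E N(gf,s)-\E N(f,s)\to0\qquad\text{for each }s\ge0.$$
The laws of $|f|$ and $|gf|$ are tight, and $N(t,s)-|t|$ is bounded and continuous in $t$. So their limits $\nu,\nu'$ along any subsequence give this function the same integral. Differentiation in $s$ yields $\int e^{-t^2/(2s^2)}d(\nu-\nu')=0$ for all $s>0$. By uniqueness for the Laplace transform, $\nu=\nu'$.

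Apply this to linear combinations and use characteristic functions. For sequences $f_1,\dots,f_d\in X$ bounded in $L^1$ and every bounded continuous $\Phi$ with $\Phi(-t)=\Phi(t)$, we get
\begin{equation}\label{law}
\E\,\Phi(gf_1,\dots,gf_d)-\E\,\Phi(f_1,\dots,f_d)\to0 .
\end{equation}
Call a sequence $f$ {\em tame} if $\E(|f|-K)_+\to0$ for some $K$. Equivalently, it is within $o(1)$ in $L^1$ of a uniformly bounded sequence. Since $(|f|-K)_+=|f|-\min(|f|,K)$, both $g$ and $g^{-1}$ preserve tameness, with the same $K$.

{\em Step 3: multiplication in $Y$.} Let $\phi=\mu\cos\theta$. We have
\begin{equation}\label{four}
\mu^2\cos\theta=\frac1{1+a}\re\frac{e^{i\theta}}{1+ae^{2i\theta}}=\frac1{1+a}\sum_{j\ge0}(-a)^j\cos(2j+1)\theta .
\end{equation}
As $\E\phi=0$, this gives $\Var\phi=1/(2(1+a))$. Put
$$\ell=\mu^{-1}\sum_{j\ge0}(-a)^je_{n-2j}=\sin\big(n\theta+\arg(1+ae^{2i\theta})\big).$$
Then $|\ell|\le1$ and $|\ell|_2\to1$.

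Let $f=ge_n=\mu p'+p''$ with $p'\in X'$, $p''\in X''$. The function $\phi p''$ lies in $\mu X'$. The function $p'\mu^2\cos\theta$ has the parity of $X''$, and by (\ref{four}) its coefficient at $e_{n+1+2j}$, $j\ge0$, is $(-a)^j\langle p',\mu\ell\rangle/(2(1+a))$. Also $\langle p',\mu\ell\rangle=\langle f,\ell\rangle$ by parity. So there is $h\in Y$ with
$$\phi f-h=\frac{\langle f,\ell\rangle}{2(1+a)}\sum_{j\ge0}(-a)^je_{n+1+2j}.$$
By Step 2, $f$ is within $o(1)$ in $L^1$ of its truncation $\bar f$ at the levels $\pm1$, and $|\bar f|_2\to1$. Hence $|\langle f,\ell\rangle|\le1+o(1)$. Thus $\phi f-h$ is uniformly bounded, $h$ is tame, and
\begin{equation}\label{small}
|\phi f-h|_2^2\le\frac{1+o(1)}{4(1+a)^2(1-a^2)}.
\end{equation}

{\em Step 4: return to $X$.} The functions $P_Y1$ and $P_Y\phi$ converge in $L^2$ to $1$ and $\phi$. So $g^{-1}P_Y1$, $g^{-1}P_Y\phi$ and $g^{-1}h$ are tame. Truncate them at a large fixed level, apply $P_X$, and call the results $v_0,v_1,\tilde h$. Fourier partial sum operators are uniformly bounded on $L^8$ and uniformly of weak type $(1,1)$, by the theorems of M.~Riesz and Kolmogorov \cite{Zyg}. Hence $v_0,v_1,\tilde h$ are bounded in $L^8$, and their differences from the original three sequences tend to zero in measure.

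The expressions $t_1t_2$ and $|t_1t_2t_3-t_4|$ are even in $t\in\R^4$. By (\ref{law}), the law of $v_0v_1$ tends to that of $\phi$, and $|v_0v_1e_n-\tilde h|$ has the same limit laws as $|\phi f-h|$ along subsequences. All these functions are bounded in $L^4$, so
$$\Var(v_0v_1)\to\Var\phi,\qquad|v_0v_1e_n-\tilde h|_2^2-|\phi f-h|_2^2\to0.$$
Now (\ref{key}) and (\ref{small}) give $(1+a)(1-a^2)\le1$. This is false, since $a(1-a-a^2)>0$ for $0<a\le1/2$. \endproof

\subsection{Oscillators: proof of Theorem \ref{lower}(c)}
We use the following theorem of Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann \cite[Theorem~3]{GMPT}. Given $m$ orthonormal functions on a probability space, bounded by $L$, and $1<k<m$, one can discard at most $k$ of them so that
$$\|f\|_{L^2}\le C\beta(\log\beta)^{5/2}\|f\|_{L^1},\qquad\beta=L\sqrt{(m/k)\log k},$$
on the span of the rest.

Let $T=\gamma n$, $N=\lfloor T/(2\pi)\rfloor$ and $k=N-\lfloor n/2\rfloor$. Since $\gamma>\pi$, the number $k$ is of order $n$. Apply the theorem to $\sqrt2\cos(2\pi jt/T)$, $\sqrt2\sin(2\pi jt/T)$, $1\le j\le N$, with the measure $dt/T$. For at least $\lfloor n/2\rfloor$ values of $j$ both functions survive. Keep exactly that many pairs. For odd $n$ add the constant function, which changes the inequality by at most an absolute factor.

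The resulting span is $E(T)$ for a skew-symmetric $A$ with simple eigenvalues and $r\le1$, and any cyclic vector $b$. Thus, with $\ell_2^n$ the Euclidean space,
$$\rho(E(T),\ell_2^n)\le(\tfrac12+o(1))\log\log n.$$

On the other hand, evaluate elements of $X$ at the $n$ points $\theta_k=k\pi/(n+1)$. The fundamental interpolating functions $\frac2{n+1}\sum_{j\le n}e_j(\theta_k)e_j$ are multiples of differences of two Dirichlet kernels and have norm $O(n^{-1}\log n)$. Together with (\ref{MZ}) this gives $\rho(X,\ell_1^n)\le\log\log n+C$. Since $\rho(\ell_1^n,\ell_2^n)=\frac12\log n$, the triangle inequality completes the proof. \endproof

\section{Non-autonomous case}
Constancy of the coefficients entered the upper bound only through the count of zeros. Let $A(t)$ and $b(t)$ in (\ref{syst}) be holomorphic in the disc $|t|<L$ and real for real $t$. Let $Q(t)$ solve $\dot Q=AQ$, $Q(0)=I$. As before, $\Sh_0$ is the shape of the integrator chain.

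\begin{theorem}
Suppose that for each nonzero $\xi\in{\mathbf C}^n$ the function $\xi^\top Q(t)^{-1}b(t)$ has at most $n-1$ zeros in $|t|<L$, and each of its primitives has at most $n$. Then
$$\rho(\Sh\D(T),\Sh_0)\le C(T/L)^2\quad\text{for }T\le cL,$$
with absolute constants $c$ and $C$.
\end{theorem}

\begin{proof}
The support function of $Q(T)^{-1}\D(T)$ is $\int_0^T|\xi^\top Q(t)^{-1}b(t)|\,dt$. Put $t=T(1+z)/2$ and apply Lemma~\ref{dist} with $R=L/T$.
\end{proof}

By Lemma~\ref{zeros}, the model system satisfies these hypotheses with $L=cn$. So the proof of Theorem~\ref{lower}(a) shows that the order $(T/L)^2$ is attained as $T\to0$ in every dimension $n\ge2$, with a coefficient bounded below independently of $n$.

\end{document}
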